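# Necessary and Sufficient Facet Conditions for the $n$-Mixed $(k,l,S,I)$ Inequalities in Single Module and Multi-Module Capacitated Lot-Sizing without Backlogging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $m$-period lot-sizing problem without backlogging in which the capacity of each period is a nonnegative integer combination of $n$ module sizes, and the initial and final inventories are variables. Bansal (Discrete Appl. Math. 255, 2019) gave sufficient conditions for the mixed ($n=1$) and $n$-mixed $(k,l,S,I)$ inequalities to define facets, and left necessary conditions open even for $n=1$. We give conditions that are necessary and sufficient for every $n$. We use only the hypotheses under which these inequalities are defined, namely nonzero remainders and the $n$-step MIR conditions. In particular, the module sizes need not be divisible and demands may be zero. The conditions can be checked with $O(m+|I|^3n^2)$ arithmetic operations.

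*Keywords.* lot-sizing; multi-module capacities; mixing; $n$-step mixed integer rounding; facets

## 1. Introduction

Many cutting planes for capacitated lot-sizing are obtained by relaxing the problem to a mixing set and applying a facet of that set. The relaxation discards information. The integer variables of a mixing set are independent, whereas in lot-sizing they count the modules installed so far and cannot decrease over time. A facet of the relaxation therefore need not give a facet of the lot-sizing polyhedron. In this paper, we determine exactly when it does for the $(k,l,S,I)$ inequalities and their multi-module generalization.

### 1.1 Literature review and contributions of this paper

Let $\alpha=(\alpha_1,\dots,\alpha_n)$ be positive module sizes and $d_1,\dots,d_m$ nonnegative demands, all rational. The feasible set of the multi-module capacitated lot-sizing problem without backlogging (MMLS-WB) is
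$$X:=\{(z,x,s)\in\mathbb Z_+^{m\times n}\times\mathbb R_+^m\times\mathbb R_+^{m+1}:\ s_{p-1}+x_p=d_p+s_p,\ \ x_p\le\alpha\cdot z_p,\ \ p=1,\dots,m\}.$$
Here $x_p$ is production, $s_p$ is inventory, and $z_p=(z_p^1,\dots,z_p^n)$ counts the modules used in period $p$. The case $n=1$ is the single module problem (SMLS-WB).

Pochet and Wolsey [6] introduced the $(k,l,S,I)$ inequalities for the single module problem and proved that every facet of a certain form belongs to this family. Günlük and Pochet [4] derived them by mixing mixed integer rounding (MIR) inequalities. Sanjeevi and Kianfar [7] mixed the $n$-step MIR inequalities of Kianfar and Fathi [5], which gave facets for the $n$-mixing set and valid inequalities for MMLS-WB. Bansal and Kianfar [3] embedded these in the larger class of $n$-step cycle inequalities. For facets of the related model with binary setups, see Atamtürk and Muñoz [1].

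The closest work is that of Bansal [2], who gave sufficient conditions for these inequalities to define facets of $\operatorname{conv}(X)$. His Theorem 4 treats $n=1$ and his Theorem 6 treats $n\ge2$. He proposed finding necessary conditions for $n=1$ as future work.

Our Theorem 1 answers that question, and our Theorem 2 gives a polynomial-time characterization for every $n$. The gap with the earlier conditions can be large. For $n\ge 2$, those conditions allow at most $\alpha_1/\alpha_2$ periods of $S$ to appear in the inequality, so for fixed module sizes they certify only polynomially many facets. Theorem 2 can certify exponentially many (Example 3).

### 1.2 Organization of this paper

Section 2 recalls the inequalities and reduces the facet question to one about chains of integer vectors. Section 3 treats SMLS-WB and Section 4 treats MMLS-WB. Section 5 lists some remaining questions.

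## 2. Necessary Background

### 2.1 The $n$-mixed $(k,l,S,I)$ inequalities

For a number $\beta$, put $\beta^{(0)}:=\beta$ and $\beta^{(t)}:=\beta^{(t-1)}-\alpha_t\lfloor\beta^{(t-1)}/\alpha_t\rfloor$. Fix $1\le k\le l\le m$, a set $S\subseteq\{k,\dots,l\}$ containing $k$, and a nonempty set $I=\{i_1<\dots<i_Q\}\subseteq S$. Note that we list $I$ in order of time. Write
$$d_{kp}:=d_k+\dots+d_p,\qquad N:=\{k,\dots,l\}\setminus S,$$
and let $p^*:=\max N$ if $N\neq\emptyset$.

For an index $j\in\{1,\dots,Q\}$, let $\ell_j$ be the period just before the element of $S$ that follows $i_j$, or $l$ if there is no such element. Define
$$\beta_j:=d_{k\ell_j},\qquad r_j:=\beta_j^{(n)},\qquad D^j_t:=\lfloor\beta_j^{(t-1)}/\alpha_t\rfloor,\qquad a^j_t:=D^j_t+1 .$$
Thus $\beta_j=\alpha\cdot D^j+r_j$, and we call $D^j$ the *digit vector* of $j$. As in [2, 7], we assume throughout that, for all $j$,
$$r_j>0\qquad\text{and}\qquad a^j_t\le A_t:=\lfloor\alpha_{t-1}/\alpha_t\rfloor\quad(t=2,\dots,n).\tag{1}$$
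The latter are the $n$-step MIR conditions. They imply $\alpha_1\ge\dots\ge\alpha_n$.

Let $c^j_t:=a^j_{t+1}\cdots a^j_n$, with $c^j_n=1$, and let $\phi_j(y):=c^j_0-\sum_{t=1}^nc^j_ty_t$. Sort the $r_j$ in nondecreasing order, breaking ties arbitrarily. Let $\omega_j$ be the difference between $r_j$ and its predecessor in this order, where the first remainder has predecessor $0$. The $n$-mixed $(k,l,S,I)$ inequality is
$$v\ge\sum_{j=1}^Q\omega_j\,\phi_j(Y^j),\qquad\text{where}\quad v:=s_{k-1}+\sum_{p\in N}x_p,\qquad Y^j:=\sum_{p\in S,\ p\le i_j}z_p .\tag{2}$$

Call (2) *reduced* if the $r_j$ are distinct and $i_Q=\max S$. To reduce an arbitrary inequality, delete the elements of $I$ with $\omega_j=0$, and then truncate $\{k,\dots,l\}$ and $S$ at the largest remaining $\ell_j$. The following is a minor extension of Observation 1 of [2].

**Observation 1.** *If the reduction removes no period from $N$, it leaves (2) unchanged. Otherwise (2) does not define a facet.*

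*Proof.* In the second case, (2) is the sum of the reduced inequality, which is valid, and one or more bounds $x_p\ge0$. Its face therefore satisfies the additional equation $x_p=0$. $\square$

From now on (2) is reduced. Then all $\omega_j>0$, $\ell_Q=l$, and $0<\beta_1<\dots<\beta_Q$. We put
$$R:=\{0,r_1,\dots,r_Q\},\qquad \theta_j:=d_{k,i_j-1}-\alpha_1D^j_1,\qquad g^j_u:=\alpha_u-a^j_{u+1}\alpha_{u+1}\ge0\quad(1\le u<n).$$
The elements of $R$ are called *levels*. At level $v$, the index $j$ is *low* if $r_j\le v$ and *high* otherwise.

### 2.2 Points on the face

For $y\in\mathbb Z^n$, define $E^j_0(y):=1$ and $E^j_t(y):=a^j_tE^j_{t-1}(y)-y_t$. Then $E^j_n=\phi_j$, and $E^j_t(D^j)=1$ for all $t$. Substituting $y_t=a^j_tE^j_{t-1}-E^j_t$ gives
$$\beta_j-\alpha\cdot y=r_j+\sum_{u<n}g^j_u\big(E^j_u(y)-1\big)+\alpha_n\big(\phi_j(y)-1\big).\tag{3}$$
If $y\ge0$, then $E^j_t(y)\le a^j_tE^j_{t-1}(y)$, and hence
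$$\phi_j(y)\le c^j_tE^j_t(y)\qquad\text{for all }t.\tag{4}$$
Summing the flow equations shows that every point of $X$ satisfies
$$\pi_j:=v+\alpha\cdot Y^j-\beta_j=s_{\ell_j}+\sum_{p\in S,\ p\le\ell_j}(\alpha\cdot z_p-x_p)+\sum_{p\in N,\ p>\ell_j}x_p\ \ge0.\tag{5}$$

Let $\Gamma$ be the set of points of $X$ at which (2) is tight. In the next lemma, validity is due to [4, 7], and the "if" part is Lemmas 1 and 2 of [2]. We repeat the validity argument because we need its equality case.

**Lemma 1.** *Inequality (2) is valid for $X$. A point of $X$ lies in $\Gamma$ if and only if $v\in R$ and*
$$\phi_j(Y^j)=1\ \text{ for low } j,\qquad \phi_j(Y^j)=0\ \text{ for high } j.\tag{6}$$

*Proof.* Let $M:=\max_j\phi_j(Y^j)$. If $M\le0$, then (2) holds, with equality exactly when $v=0$ and all $\phi_j(Y^j)=0$.

If $M\ge1$, choose $h$ with $\phi_h(Y^h)=M$ and $r_h$ as large as possible. By (4), all $E^h_t(Y^h)\ge1$. With $\bar r:=\max R<\alpha_n$, relations (3) and (5) give
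$$\sum_j\omega_j\phi_j(Y^j)\le r_hM+(\bar r-r_h)(M-1)\le r_h+\alpha_n(M-1)\le v .$$
Equality throughout forces $M=1$, $v=r_h$ and (6). Conversely, if $v\in R$ and (6) holds, the right-hand side of (2) telescopes to $v$. $\square$

The $Q+1$ vectors $(\phi_1,\dots,\phi_Q)$ prescribed by (6), one for each level, are affinely independent.

### 2.3 Reduction to chains

For $v\in R$, a *$v$-chain* is a sequence $0=Y^0\le Y^1\le\dots\le Y^Q$ in $\mathbb Z^n$ that satisfies (6) and has $\pi_j:=v+\alpha\cdot Y^j-\beta_j\ge0$ for all $j$. Vectors are compared componentwise. A *chain* is a $v$-chain for some $v\in R$. It is a *$(j,t)$-chain* if
$$Y^j_t>Y^{j-1}_t\qquad\text{and}\qquad v+\alpha\cdot Y^j-\alpha_t\ge d_{k,i_j-1}=\alpha_1D^j_1+\theta_j .\tag{7}$$
Condition (7) says that one module of type $t$ can be postponed until period $i_j$.

**Lemma 2.** *Inequality (2) defines a facet of $\operatorname{conv}(X)$ if and only if the following hold.*

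* *(a) No nonzero affine function of $(Y^1,\dots,Y^Q)$ vanishes on all chains.*
* *(b) For all $j$ and $t$, there is a $(j,t)$-chain.*
* *(c) For every $j$, there are $t$ and a $(j,t)$-chain with $\pi_{j'}>0$ for all $j'\ge j$.*
* *(d) If $N\ne\emptyset$, some chain has $v>0$ and $\pi_j>0$ for all $j$ with $\beta_j\le d_{k,p^*-1}$.*

*Proof.* The flow equations let us use $(z,x,s_{k-1})$ as coordinates. Taking $s_{k-1}$ large shows that $\operatorname{conv}(X)$ is full-dimensional in them. Since $s_{k-1}$ has coefficient 1 in (2), the inequality defines a facet if and only if no nonzero affine function of $(z,x)$ vanishes on $\Gamma$.

*Necessity.* Every point of $\Gamma$ gives a chain, so (a) is necessary. A point of $\Gamma$ with $z^t_{i_j}\ge1$ gives a $(j,t)$-chain. Hence if (b) fails, some $z^t_{i_j}$ vanishes on $\Gamma$. By (5), a point of $\Gamma$ with $x_{i_j}<\alpha\cdot z_{i_j}$ gives a chain as in (c). Hence if (c) fails, some $x_{i_j}-\alpha\cdot z_{i_j}$ vanishes on $\Gamma$.

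Finally, consider a point of $\Gamma$ with $x_{p^*}>0$. It has $v>0$. Let $\beta_j\le d_{k,p^*-1}$. Either $\ell_j<p^*$, or periods $p^*,\dots,\ell_j$ have no demand and $s_{\ell_j}\ge x_{p^*}$. In both cases (5) gives $\pi_j>0$. Hence if (d) fails, $x_{p^*}$ vanishes on $\Gamma$.

*Sufficiency.* As in [2], we determine coefficients by perturbing points of $\Gamma$. Let *block* $j$ consist of periods $\ell_{j-1}+1,\dots,\ell_j$, where $\ell_0:=k-1$. Its first period lies in $S$, and its last period in $S$ is $i_j$.

A $v$-chain gives the following *standard point*. Set $s_{k-1}=v$. Install $Y^j-Y^{j-1}$ in the first period of block $j$ and use this capacity fully. Produce nothing in the other periods up to $l$, and produce $d_p$, with enough modules, in each period $p>l$. The inventories $s_0,\dots,s_{k-1}$ are at least $v$. The inventory in period $p$ of block $j$ is $\pi_j+\beta_j-d_{kp}\ge\pi_j$, and after period $l$ it is $\pi_Q$. So the standard point lies in $\Gamma$.

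Let an affine function $f(z,x)$ vanish on $\Gamma$. Adding a module in a period $p\notin S$ keeps a point in $\Gamma$, so $f$ does not involve these $z_p$.

For $p\notin\{k,\dots,l\}$, take a standard point with $v>0$, which exists by (a). Add a module in period $p$ and raise $x_p$ slightly, keeping $s_{k-1}$ fixed. For $p\in N$, take the standard point of the chain in (d), whose inventories before period $p$ are all positive. Add a module in period $p$ and shift a small amount from $s_{k-1}$ to $x_p$. Both changes stay in $\Gamma$, so $f$ does not involve $x_p$ for $p\notin S$.

Now let $p\in S$ lie in block $j$. In the standard point of a $(j,t)$-chain, move one fully used module of type $t$ from the first period of the block to period $p$. By (7), the result lies in $\Gamma$. For the chain in (c), all inventories from period $p$ on are positive, so $x_p$ can then be lowered slightly. Thus $f$ does not involve $x$ at all.

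By (b), the same move shows that the coefficient of $z^t_p$ is constant over the periods of $S$ in block $j$. So $f$ is an affine function of $(Y^1,\dots,Y^Q)$, and $f=0$ by (a). $\square$

## 3. Single Module Lot-Sizing Problem without Backlogging

For $n=1$, inequality (2) is the mixed $(k,l,S,I)$ inequality. The condition $\theta_j>0$ says that $d_{k,i_j-1}$ and $\beta_j$ require the same number of modules.

**Theorem 1.** *Let $n=1$ and let all $r_j>0$. A reduced inequality (2) defines a facet of $\operatorname{conv}(X)$ if and only if*

* *(i) for every $j$ with $\theta_j>0$, there is $q<j$ with $\theta_j\le r_q<r_j$; and*
* *(ii) $N=\emptyset$ or $d_{p^*}+\dots+d_l>0$.*

*Proof.* At each level $v$, (6) determines $Y^j=\lceil(\beta_j-v)/\alpha_1\rceil$. This sequence is a chain, and $\pi_j=0$ exactly when $v=r_j$. Hence (a) of Lemma 2 holds. Condition (d) asks for some $q$ with $\beta_q>d_{k,p^*-1}$, which is (ii).

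Since (c) implies (b) when $n=1$, it remains to examine (c). The second inequality in (7) implies the first, because $d_{k,i_j-1}\ge\beta_{j-1}$, where $\beta_0:=0$. If $\theta_j\le0$, the $0$-chain satisfies (c) for $j$. If $\theta_j>0$, then (7) holds exactly when $\theta_j\le v<r_j$. For such a level, $\pi_{j'}>0$ for all $j'\ge j$ exactly when $v=r_q$ with $q<j$. This is (i). $\square$

**Remark 1.** The condition of [2, Theorem 4] requires $I$ to contain, along with each of its elements, all earlier elements of $S$ whose cumulative demand needs the same number of modules. For a reduced inequality it implies (i), with $q=j-1$ and $r_q=\theta_j$. That theorem should be read with distinct remainders and with (ii), as the second half of the next example illustrates.

**Example 1.** Let $\alpha_1=5$, $k=1$, $l=3$ and $S=\{1,2,3\}$. For $d=(2,4,2)$ and $I=\{1,3\}$, we have $r=(2,3)$ and $\theta=(0,1)$. So $s_0+3z_1+z_2+z_3\ge4$ defines a facet, although the condition of [2] fails.

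For $d=(1,1,4)$ and $I=S$, the condition of [2] holds, but periods 1 and 3 have equal remainders. Breaking the tie in favor of period 3 gives $s_0+2z_1+2z_2+z_3\ge3$. Its reduced form has $I=\{2,3\}$ and violates (i). Indeed, $x_2=5z_2$ on its face. $\square$

## 4. Multi-Module Capacitated Lot-Sizing Problem without Backlogging

For $n\ge2$, a level may have no chain, or it may have many, because a module can sometimes be exchanged for several smaller ones. We show that an exchange, once made, persists along the chain. We then compute the least number of exchanges that is needed.

### 4.1 Chains for MMLS-WB Problem

Let $\mathbf e_t$ be the $t$-th unit vector. For $\tau=1,\dots,n$, put
$$D^{j,\tau}:=(D^j_1,\dots,D^j_{\tau-1},D^j_\tau+1,0,\dots,0).$$
Together with $D^j$, these are the usual tight points of the $n$-step MIR inequality [5, 7]; they are also used in [2]. We have $\alpha\cdot D^{j,\tau}=\beta_j-\beta_j^{(\tau)}+\alpha_\tau>\beta_j$. Also, $E^j_t(D^{j,\tau})$ equals 1 for $t<\tau$ and 0 for $t\ge\tau$. Hence the points $D^{j,\tau}$ affinely span the hyperplane $\phi_j=0$.

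Call $j$ *pure* if $D^j_2=\dots=D^j_n=0$, and in that case set $\nu_j:=n+1$ and $\mu_j:=1$. Otherwise, let $\nu_j$ and $\mu_j$ be the first and the last $t\ge2$ with $D^j_t>0$.

For $\lambda\in\mathbb Z_+^{n-1}$, let
$$W\lambda:=\sum_{u<n}\lambda_u(A_{u+1}\mathbf e_{u+1}-\mathbf e_u).$$
Adding $W\lambda$ replaces $\lambda_u$ modules of type $u$ by modules of type $u+1$, and $\alpha\cdot W\lambda\le0$. Call position $u$ *exchangeable for $j$* if $a^j_{u+1}=A_{u+1}$, or equivalently if $g^j_u<\alpha_{u+1}$. If $\lambda$ is supported on such positions, then
$$\phi_j(y+W\lambda)=\phi_j(y)\qquad\text{and}\qquad\alpha\cdot W\lambda=-g^j\cdot\lambda .\tag{8}$$
In particular, (8) applies whenever $g^j\cdot\lambda<\alpha_n$.

To count exchanges, we use the monotone linear map $L=(L_1,\dots,L_{n-1})$ given by
$$L_u(y):=\sum_{t>u}\frac{y_t}{A_{u+1}\cdots A_t}.$$
It satisfies $L(W\lambda)=\lambda$. Since $0\le D^j_t\le A_t-1$ for $t\ge2$, it also has the following properties.

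* (L1) $0\le L_u(D^j)<1$, and $L_u(D^j)>0$ if and only if $u<\mu_j$.
* (L2) If $\tau\le u$, then $L_u(D^{j,\tau})=0$. If $\tau>u$, then $L_u(D^{j'})<L_u(D^{j,\tau})\le1$ whenever $D^{j'}$ and $D^j$ agree in positions $u+1,\dots,\tau$.

**Lemma 3.** *For every $v$-chain and every $j$, there is $\lambda\in\mathbb Z_+^{n-1}$, supported on positions exchangeable for $j$, with the following properties.*

* *(i) If $j$ is low, then $Y^j=D^j+W\lambda$ and $\pi_j=v-r_j-g^j\cdot\lambda$. Thus $L_u(Y^j)$ has integer part $\lambda_u$ and fractional part $L_u(D^j)$.*
* *(ii) If $j$ is high, then $Y^j=D^{j,\tau}+W\lambda$, where $\tau$ is the least $t$ with $E^j_t(Y^j)=0$. Thus the fractional part of $L_u(Y^j)$ is either zero or larger than $L_u(D^j)$.*

*Proof.* Let $y^0:=D^j$ in case (i) and $y^0:=D^{j,\tau}$ in case (ii). Put $\lambda_u:=E^j_u(Y^j)-E^j_u(y^0)$. In case (i), (4) gives $\lambda\ge0$. In case (ii), (4) gives $E^j_t(Y^j)\ge0$ for all $t$. These values are positive for $t<\tau$, and they vanish for $t\ge\tau$ because $E^j_t\le a^j_tE^j_{t-1}$. So $\lambda\ge0$, and $\lambda_u=0$ for $u\ge\tau$. In both cases,
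$$Y^j=y^0+\sum_u\lambda_u(a^j_{u+1}\mathbf e_{u+1}-\mathbf e_u),\qquad 0\le\pi_j=v+\alpha\cdot y^0-\beta_j-g^j\cdot\lambda .$$

In case (i), it follows that $g^j\cdot\lambda\le v-r_j<\alpha_n$. In case (ii), it follows that $g^j\cdot\lambda\le v-\beta_j^{(\tau)}+\alpha_\tau<\alpha_\tau$, because $v<r_j\le\beta_j^{(\tau)}$. Either way, $\lambda_u>0$ implies $g^j_u<\alpha_{u+1}$. Hence $Y^j=y^0+W\lambda$. The statements about $L_u$ follow from (L1) and (L2). $\square$

**Lemma 4.** *If there is a chain at level $\max R$, then $D^1\le D^2\le\dots\le D^Q$.*

*Proof.* All indices are low. By Lemma 3, $Y^j=D^j+W\lambda^j$, and $\lambda^j=\lfloor L(Y^j)\rfloor$ is nondecreasing in $j$. The first digits are nondecreasing because the $\beta_j$ increase. For $t\ge2$, with $\lambda^j_n:=0$, we have
$$0\le Y^j_t-Y^{j-1}_t=D^j_t-D^{j-1}_t+A_t(\lambda^j_{t-1}-\lambda^{j-1}_{t-1})-(\lambda^j_t-\lambda^{j-1}_t).$$
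If $D^j_t<D^{j-1}_t$, then position $t-1$ is not exchangeable for $j$. So $\lambda^j_{t-1}=0$, and the right-hand side is negative, a contradiction. $\square$

**Lemma 5.** *Let $\theta>0$ and $t<\nu_h$. Suppose a $v$-chain has $Y^h_t\ge1$ and $v+\alpha\cdot Y^h-\alpha_t\ge\alpha_1D^h_1+\theta$. Then there is $\lambda\in\mathbb Z_+^{n-1}$ with*
$$Y^h-\mathbf e_t=D^h_1\mathbf e_1+W\lambda\qquad\text{and}\qquad\theta+g^h\cdot\lambda\le v<r_h .$$

*Proof.* Let $y:=Y^h-\mathbf e_t\ge0$ and $y^0:=D^h_1\mathbf e_1$. Since $t<\nu_h$, we have $c^h_t=c^h_1$, so $\phi_h(y)=\phi_h(Y^h)+c^h_1\ge c^h_1$. Moreover, $E^h_u(y^0)=c^h_1/c^h_u$ for $1\le u\le n$. By (4), $\lambda_u:=E^h_u(y)-E^h_u(y^0)\ge0$ for $1\le u<n$. By (3),
$$\alpha\cdot y=\alpha_1D^h_1-g^h\cdot\lambda-\alpha_n\phi_h(Y^h).$$
The hypothesis now reads $v\ge\theta+g^h\cdot\lambda+\alpha_n\phi_h(Y^h)$. As $v<\alpha_n$, the index $h$ is high and $\lambda$ is supported on positions exchangeable for $h$. Hence $y=y^0+W\lambda$. $\square$

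In the rest of this subsection, we assume
$$D^1\le D^2\le\dots\le D^Q\qquad\text{and}\qquad\theta_j<r_j\ \text{ for all } j.\tag{9}$$
Then a position that is exchangeable for $j$ is exchangeable for all later indices.

Let $H:=\{h\ge2:D^{h-1}_1=D^h_1\}$. For $h\in H$, we have $\beta_{h-1}^{(1)}\le\theta_h<r_h<\alpha_n$. Therefore
$$h\in H\quad\Longrightarrow\quad 1,\dots,h-1\text{ are pure, and }\ 0<r_{h-1}\le\theta_h<r_h .\tag{10}$$
In particular, if $r_j<r_{j-1}$, then $D^{j-1}_1<D^j_1$. For such $j$, let $\sigma_j$ be the last position in which $D^{j-1}$ and $D^j$ differ.

Let $\chi[\sigma,\tau)\in\{0,1\}^{n-1}$ be the indicator vector of $\{u:\sigma\le u<\tau\}$. For $\sigma\le\tau$, we have $W\chi[\sigma,\tau)\ge\mathbf e_\tau-\mathbf e_\sigma$. Hence
$$D^{j',\tau}\le D^{j,\tau}-\mathbf e_\tau+W\chi[\sigma,\tau)\qquad\text{if } j'<j,\ \ \sigma\le\tau,\ \ D^{j'}_\sigma<D^j_\sigma .\tag{11}$$
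When using (11), note that $D^{j,\tau}-\mathbf e_\tau$ is nondecreasing in $\tau$ and at most $D^j$.

**Carries.** Fix a level $v$. Let $q(j)$ be the largest low index below $j$, or $0$ if there is none. Set $\kappa^0:=0$ and $\mu_0:=1$. For each low $j$, with $q=q(j)$, define the *carry* $\kappa^j$ and the *margin* $\Delta_j(v)$ by
$$\kappa^j:=\begin{cases}\kappa^q&\text{if }q=j-1,\\ \kappa^q+\chi[\sigma_j,\mu_q)&\text{otherwise,}\end{cases}\qquad\qquad\Delta_j(v):=v-r_j-g^j\cdot\kappa^j .\tag{12}$$
The level $v$ is *admissible* if all these margins are nonnegative.

We also need the carries that arise when a high index $h$ is required to use $D^{h,\tau}$. These *$(h,\tau)$-carries* $\bar\kappa$ are defined as follows.

* For low $j<h$, set $\bar\kappa^j:=\kappa^j$.
* With $q=q(h)$, set $\bar\kappa^h:=\kappa^q+\chi[1,\mu_q)$.
* For the first low $j>h$, let $\sigma'$ be the last position $\le\tau$ in which $D^h$ and $D^j$ differ. It exists because $D^{j-1}_1<D^j_1$. Set $\bar\kappa^j:=\bar\kappa^h+\chi[\min\{\sigma_j,\sigma'\},\tau)$.
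* For later low indices, continue with the recursion in (12).

A *threshold* for $h$ is the number $\theta_h$ if it is positive, or the number $r_{h-1}$ if $h\in H$. For a threshold $\theta$, the triple $(h,\tau,\theta)$ is *admissible at $v$* if $v<r_h$ and
$$\theta+g^h\cdot\bar\kappa^h\le v,\qquad r_j+g^j\cdot\bar\kappa^j\le v\quad\text{for all low }j.\tag{13}$$
Replacing $\tau$ by 1 increases no carry, so it preserves admissibility.

The next two lemmas show that the carries are lower bounds on the numbers of exchanges, and that all these bounds can be attained together.

**Lemma 6.** *Assume (9), and consider a $v$-chain.*

* *(i) For every low $j$, $\lfloor L(Y^j)\rfloor\ge\kappa^j$. Consequently $\Delta_j(v)\ge\pi_j$.*
* *(ii) Suppose that $h$ is high and $L(Y^h)\ge\bar\kappa^h+L(D^{h,\tau})$. Then for every low $j$, $\lfloor L(Y^j)\rfloor\ge\bar\kappa^j$. Consequently $r_j+g^j\cdot\bar\kappa^j\le v$.*

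*Proof.* Both consequences follow from Lemma 3(i). For the bounds, we use the following claim:

> Let $j$ be low, let $j-1$ be high, and let $u\ge\sigma_j$. If $L_u(Y^{j-1})>K$ for an integer $K$, then $L_u(Y^j)\ge K+1$.

If the claim fails, then $K<L_u(Y^{j-1})\le L_u(Y^j)<K+1$. Lemma 3 then gives
$$L_u(Y^{j-1})>K+L_u(D^{j-1})=K+L_u(D^j)=L_u(Y^j),$$
a contradiction.

We prove (i) by induction. Let $q=q(j)$. By monotonicity, $L(Y^j)\ge L(Y^q)\ge\kappa^q$. If $q<j-1$ and $\sigma_j\le u<\mu_q$, then Lemma 3(i) and (L1) give $L_u(Y^{j-1})\ge L_u(Y^q)>\kappa^q_u$. The claim supplies the extra unit.

In (ii), only the first low $j>h$ needs a new argument. Again $L(Y^j)\ge\bar\kappa^h$. If $\sigma_j\le u<\tau$, then $L_u(Y^{j-1})\ge L_u(Y^h)>\bar\kappa^h_u$ by (L2), and the claim applies. If $\sigma'\le u<\tau$, then (L2) gives
$$L_u(Y^j)\ge\bar\kappa^h_u+L_u(D^{h,\tau})>\bar\kappa^h_u+L_u(D^j).$$
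The fractional part of $L_u(Y^j)$ is $L_u(D^j)$, so its integer part exceeds $\bar\kappa^h_u$. $\square$

**Lemma 7.** *Assume (9).*

* *(i) If $v$ is admissible, there is a $v$-chain with $\pi_j=\Delta_j(v)$ for low $j$ and $\pi_j>0$ for high $j$.*
* *(ii) If $(h,\tau,\theta)$ is admissible at $v$, there is a $v$-chain with $\pi_j=v-r_j-g^j\cdot\bar\kappa^j$ for low $j$, with $\pi_j>0$ for high $j$, and with*
$$Y^{h-1}\le D^h_1\mathbf e_1+W\bar\kappa^h,\qquad Y^h=D^{h,\tau}+W\bar\kappa^h .\tag{14}$$
*Its terms $Y^1,\dots,Y^{h-1}$ do not depend on $\tau$.*

*Proof.* (i) For low $j$, put $Y^j:=D^j+W\kappa^j$. Consider a maximal run of high indices $q+1,\dots,j-1$. Let $\rho:=\max\{\mu_q,\sigma_j\}$, or $\rho:=\mu_q$ if the run ends at $Q$. For $j'$ in the run, put
$$Y^{j'}:=D^{j',\rho}+W\kappa^q .$$

This sequence is nondecreasing between consecutive low indices and within a run, by (9). It is nondecreasing on entering a run, because $\rho\ge\mu_q$. It is nondecreasing on leaving a run, by (11), because $\chi[\sigma_j,\rho)=\chi[\sigma_j,\mu_q)$. As $Y^0=0$, all its terms are nonnegative.

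By admissibility, each carry $\kappa$ is supported on positions that are exchangeable for every index $j'$ at which it is used, and $g^{j'}\cdot\kappa\le v$. So (8) gives (6) and the stated values of $\pi_j$ for low $j$. For high $j'$, it gives $\pi_{j'}\ge\alpha\cdot D^{j',\rho}-\beta_{j'}>0$.

(ii) Use the same construction with $\bar\kappa$ in place of $\kappa$, except in the run $q+1,\dots,j-1$ that contains $h$. For $q<j'<h$, put $Y^{j'}:=D^{j',\mu_q}+W\kappa^q$. We check the inequality in (14) in three cases.

* If $h=1$, then $\bar\kappa^h=0$ and it is trivial.
* If $h\in H$, then $h-1$ is pure and low, by (10) and (13). So $\bar\kappa^h=0$ and $Y^{h-1}=D^h_1\mathbf e_1$.
* Otherwise, $D^{h-1}_1<D^h_1$ and $Y^{h-1}\le D^{h-1,\mu_q}+W\kappa^q$. It suffices to show $D^{h-1,\mu_q}\le D^h_1\mathbf e_1+W\chi[1,\mu_q)$. This is clear for $\mu_q=1$. For $\mu_q\ge2$, it holds because the right-hand side is $(D^h_1-1,A_2-1,\dots,A_{\mu_q-1}-1,A_{\mu_q},0,\dots,0)$.

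It remains to define $Y^h,\dots,Y^{j-1}$. Suppose first that the run ends at $Q$, or that $\sigma_j\le\tau$. Put $Y^{j'}:=D^{j',\tau}+W\bar\kappa^h$ for $h\le j'<j$. If $\sigma_j\le\tau$, then $\sigma_j\le\sigma'$, and (11) gives $Y^{j-1}\le Y^j$.

Suppose instead that $\sigma_j>\tau$, so that $\bar\kappa^j=\bar\kappa^h+\chi[\sigma',\tau)$. Let $h'\le j$ be the first index with $D^{h'}_{\sigma'}>D^h_{\sigma'}$, and put
$$Y^{j'}:=D^{j',\tau}+W\bar\kappa^h\quad(h\le j'<h'),\qquad Y^{j'}:=D^{j',\sigma_j}+W\bar\kappa^j\quad(h'\le j'<j).$$
Then $Y^{h'-1}\le Y^{h'}$ by (11). If $h'<j$, then also $Y^{j-1}\le Y^j$, because $D^{j-1,\sigma_j}\le D^j$. The positions $\sigma',\dots,\tau-1$ are exchangeable for $j$, by (13). They are therefore exchangeable for all of $h,\dots,j$, since these indices have the same digits in positions $\sigma'+1,\dots,\tau$.

In both cases, (6) and the values of $\pi$ follow from (8) and (13), as in part (i). $\square$

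### 4.2 Facets for MMLS-WB Problem

**Theorem 2.** *Let $n\ge1$ and assume (1). A reduced $n$-mixed $(k,l,S,I)$ inequality (2) defines a facet of $\operatorname{conv}(X)$ if and only if all of the following hold.*

* *(C1) $D^1\le D^2\le\dots\le D^Q$, and $\theta_j<r_j$ for all $j$.*
* *(C2) Every level is admissible.*
* *(C3) If $\theta_h>0$ and $\tau<\nu_h$, then $(h,\tau,\theta_h)$ is admissible at some level.*
* *(C4) If $h\in H$ is not pure, then $(h,\tau,r_{h-1})$ is admissible at some level for some $\tau\ge\nu_h$.*
* *(C5) If $h$ is pure and $\theta_h>0$, then some level $v\in[\theta_h,r_h)$ has $\Delta_j(v)>0$ for all low $j>h$.*
* *(C6) If $N\ne\emptyset$, then some level $v>0$ has $\Delta_j(v)>0$ for all low $j$ with $\beta_j\le d_{k,p^*-1}$.*

*These conditions can be checked with $O(m+Q^3n^2)$ arithmetic operations.*

**Remark 2.** Together with Observation 1, the theorem decides the facet question for every inequality (2) that satisfies (1). Conditions (C3)–(C5) are vacuous when all $\theta_j\le0$. By (10), condition (C4) concerns at most one index.

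*Proof of necessity.* Assume (a)–(d) of Lemma 2.

*(C1) and (C2).* If some level had no chain, the vector $(\phi_j(Y^j))_j$ would take at most $Q$ values on chains. These values would lie in a hyperplane of $\mathbb R^Q$, contradicting (a). So every level has a chain, and Lemma 4 shows that the digit vectors are nondecreasing. If $\theta_j>0$, then Lemma 5 applied to a $(j,1)$-chain gives $\theta_j<r_j$. Thus (C1) holds, and (C2) follows from Lemma 6(i).

*(C3).* Take an $(h,\tau)$-chain, let $v$ be its level, and let $\lambda$ be given by Lemma 5 with $\theta=\theta_h$. With $q=q(h)$, we have $Y^h-\mathbf e_\tau\ge Y^{h-1}\ge Y^q$, so $\lambda=L(Y^h-\mathbf e_\tau)\ge L(Y^q)$. If $q\ge1$, then $L(Y^q)\ge\kappa^q+L(D^q)$ by Lemmas 3(i) and 6(i). Since $\lambda$ is integral, (L1) gives $\lambda\ge\bar\kappa^h$. This bound is trivial if $q=0$.

It follows that $\theta_h+g^h\cdot\bar\kappa^h\le v<r_h$. Because $\tau<\nu_h$, we have $D^{h,\tau}=D^h_1\mathbf e_1+\mathbf e_\tau$, so $L(Y^h)=\lambda+L(D^{h,\tau})$. Lemma 6(ii) gives the rest of (13).

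*(C4).* Let $h\in H$ be not pure, and write $\nu:=\nu_h\le n$. Define
$$K:=\sum_{t<\nu}(Y^h_t-Y^{h-1}_t),\qquad\psi:=K-\phi_{h-1}(Y^{h-1})+\phi_h(Y^h).$$
The affine function $\psi$ is nonzero, since the coefficient of $Y^h_n$ is $-1$.

We first show that $\psi=0$ on every chain with $K\ge1$. Choose $t<\nu$ with $Y^h-\mathbf e_t\ge Y^{h-1}$. Then
$$v+\alpha\cdot Y^h-\alpha_t\ge\beta_{h-1}=\alpha_1D^h_1+r_{h-1}.$$
By Lemma 5, $r_{h-1}\le v<r_h$ and $\alpha\cdot(Y^h-\mathbf e_t)\le\alpha_1D^h_1$. If $K\ge2$, then $v+\alpha\cdot Y^{h-1}\le v+\alpha_1D^h_1-\alpha_n<\beta_{h-1}$, which is impossible. So $K=1$ and $\psi=0$.

By (a), some chain has $\psi\ne0$. This chain has $K=0$, and so $r_{h-1}\le v<r_h$ by (6) and (10). As $h-1$ is pure,
$$E^h_{\nu-1}(Y^h)=a^h_1-\sum_{t<\nu}Y^h_t=a^{h-1}_1-\sum_{t<\nu}Y^{h-1}_t\ge\phi_{h-1}(Y^{h-1})=1 .$$
Hence Lemma 3(ii) gives $Y^h=D^{h,\tau}+W\lambda$ with $\tau\ge\nu$ and $\lambda\ge0$. By (10), $\bar\kappa^h=0$. Lemma 6(ii) now shows that $(h,\tau,r_{h-1})$ is admissible at $v$.

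*(C5) and (C6).* For (C5), take the $(h,t)$-chain given by (c). Since $t<\nu_h=n+1$, Lemma 5 gives $\theta_h\le v<r_h$. Lemma 6(i) gives $\Delta_j(v)\ge\pi_j>0$ for low $j>h$. Likewise, (C6) follows from (d) and Lemma 6(i).

*Proof of sufficiency.* Assume (C1)–(C6). We first construct some $0$-chains. Let $\rho_j:=1$ if $j\notin H$, and $\rho_j:=\nu_j$ if $j\in H$. For $\rho_j\le t\le n$, define $\mathcal C(j,t)$ by
$$Y^{j'}:=D^{j',\rho_j}\quad(1\le j'<j),\qquad Y^{j'}:=D^{j',t}\quad(j'\ge j).$$
For $j\ge2$, we have $D^{j-1}_{\rho_j}<D^j_{\rho_j}$, so (11) gives $Y^{j-1}\le Y^j-\mathbf e_t$. This also holds for $j=1$. Thus $\mathcal C(j,t)$ is a $0$-chain with all $\pi_{j'}>0$. It satisfies (7) if $\theta_j\le0$. It also satisfies (7) if $t\ge\nu_j$, because $\theta_j<r_j<\alpha_{\nu_j}$.

*Condition (b).* The chains $\mathcal C(j,t)$ cover all cases except $\theta_j>0$ and $t<\nu_j$. In that case, apply Lemma 7(ii) to the triple $(j,t,\theta_j)$ of (C3). By (14),
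$$Y^j-\mathbf e_t=D^j_1\mathbf e_1+W\bar\kappa^j\ge Y^{j-1}.$$
Then (8) and (13) give (7).

*Condition (c).* If $\theta_j\le0$ or $j$ is not pure, use $\mathcal C(j,n)$. Otherwise, take the level $v$ given by (C5). The indices $1,\dots,j$ are pure, so $\bar\kappa^j=0$ and the $(j,1)$-carries of the low indices equal those in (12). By (C2), the triple $(j,1,\theta_j)$ is admissible at $v$. Lemma 7(ii) gives a $(j,1)$-chain, as above, and by (C5) it has $\pi_{j'}>0$ for all $j'\ge j$.

*Condition (d).* This follows from (C2), (C6) and Lemma 7(i).

*Condition (a).* Let $f_0+\sum_jf_j\cdot Y^j$ vanish on all chains. We show by downward induction on $j$ that $f_j$ is a multiple of $(c^j_1,\dots,c^j_n)$. Equivalently, we show that $f_j\cdot D^{j,t}$ does not depend on $t$.

Suppose this holds for all later indices. By (6), any two chains at the same level that agree before $j$ then have the same value of $f_j\cdot Y^j$. Comparing the chains $\mathcal C(j,t)$ shows that $f_j\cdot D^{j,t}$ is constant for $t\ge\rho_j$. This completes the step if $j\notin H$.

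Let $j\in H$, so that $\theta_j>0$ and $\bar\kappa^j=0$. If $(j,\tau,\theta)$ is admissible at a level, then so is $(j,1,\theta)$. Lemma 7(ii) gives two chains at that level that agree before $j$ and have $Y^j=D^{j,\tau}$ and $Y^j=D^{j,1}$, respectively. Hence $f_j\cdot D^{j,\tau}=f_j\cdot D^{j,1}$. By (C3), this holds for every $\tau<\nu_j$. If $j$ is not pure, then by (C4) it also holds for some $\tau\ge\nu_j=\rho_j$. This completes the induction.

The function is therefore an affine function of $(\phi_j(Y^j))_j$. By (C2) and Lemma 7(i), it vanishes at all $Q+1$ affinely independent vectors in (6). So it is zero, and Lemma 2 shows that (2) defines a facet.

*Running time.* The numbers $\beta_j$, $\theta_j$ and the digit vectors take $O(m+Qn)$ operations. There are $O(Q^2n)$ choices of $(v,h,\tau)$, and each sequence of carries takes $O(Qn)$ operations to compute and test. $\square$

In an important special case, the conditions involve only the digits and the order of the remainders.

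**Corollary 1.** *Suppose that all demands are positive, all ratios $\alpha_{t-1}/\alpha_t$ are integers, and $\theta_j\le0<r_j$ for all $j$. A reduced inequality (2) defines a facet if and only if $D^1\le\dots\le D^Q$ and*
$$D^j_t=A_t-1\qquad\text{whenever}\quad 1\le q<j-1,\quad\max\{r_q,r_j\}<r_{j-1},\quad\sigma_j<t\le\mu_q .\tag{15}$$

*Proof.* Here (1) holds. Moreover, $g^j_u=0$ if $u$ is exchangeable for $j$, and $g^j_u\ge\alpha_n$ otherwise. Assume that the digit vectors are nondecreasing. Then (C2) says that each increment in (12) is supported on positions exchangeable for $j$, and (15) implies this.

Conversely, let $q$ and $j$ be as in (15). At level $\max\{r_q,r_j\}$, we have $q\le q(j)<j-1$, so $\mu_{q(j)}\ge\mu_q$. Thus (C2) implies (15).

Under (C2), we have $\Delta_j(v)=v-r_j$. Since demands are positive, (C6) holds with $v=r_Q$. Conditions (C3)–(C5) are vacuous. $\square$

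**Remark 3.** The condition of [2, Theorem 6] requires each of the numbers $\lceil b^{(t-1)}/\alpha_t\rceil$, $t=1,\dots,n$, to increase strictly as $b$ runs through the cumulative demands of all elements of $S$. For a reduced inequality, this gives $\theta_j\le0$ and strictly increasing digits, so all carries in (12) vanish. With positive demands, Theorem 2 therefore contains that result. The case $t=2$ of the condition forces $|S|\le A_2$.

**Example 2.** Let $\alpha=(16,5)$, $k=1$, $l=3$ and $S=I=\{1,2,3\}$.

For $d=(8,22,13)$, the digit vectors are $(0,1),(1,2),(2,2)$, the remainders are $r=(3,4,1)$, and all $\theta_j\le0$. The only nonzero carry is $\kappa^3=1$ at level 3, where $\Delta_3(3)=3-1-1=1$. Hence
$$s_0+10z_1^1+4z_1^2+6z_2^1+2z_2^2+3z_3^1+z_3^2\ge19$$
defines a facet. It is not covered by [2, Theorem 6].

For $d=(6,24,15)$, the digit vectors are the same, but $r=(1,4,3)$. Now $\Delta_3(3)=-1$, so the inequality does not define a facet.

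For $d=(18,6,14)$, the digit vectors are $(1,0),(1,1),(2,1)$ and $r=(2,3,1)$. Only (C4) fails, and the face satisfies $z_2^1=\phi_1(Y^1)-\phi_2(Y^2)$. $\square$

**Example 3.** Let $n\ge2$ and $\alpha_1\ge\dots\ge\alpha_n$. Let $d_p=\alpha_1+\epsilon_p$, where $\epsilon_p>0$ and $\sum_p\epsilon_p<\alpha_n$. Every index is pure, all $\theta_j\le0$, and all carries in (12) vanish. So each of the exponentially many inequalities with $\max I=\max S$ defines a facet. The condition of [2, Theorem 6] holds only for those with $|S|=1$. $\square$

## 5. Conclusion and Future Work

We characterized the facet-defining $n$-mixed $(k,l,S,I)$ inequalities for every $n$, assuming nonzero remainders and the $n$-step MIR conditions. The characterization can be checked in polynomial time even when $n$ is part of the input.

Several related questions remain. We did not treat the type II mixed $n$-step MIR inequalities [7] or the general $n$-step cycle inequalities [3]. Our proofs also use the freedom of $s_0$ and $s_m$ and the absence of upper bounds on $z$, so fixed boundary inventories and binary setups need a separate analysis. Finally, the necessity proof identifies an additional equation whenever (2) does not define a facet. It would be useful to know whether tilting along that equation leads efficiently to new facets.
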